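# Recovering the network from a single common shock in dynamic spatial quantile models with interactive effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that one unobserved common shock can reveal both the spillovers and the network in a dynamic spatial panel quantile model. No instrument and no unit-specific regressor is needed. The weights matrix is unknown and sparse, the coefficients are heterogeneous, and only an upper bound on the number of factors is given. Under an explicit connectivity condition, we recover the exact neighbours of all but a vanishing fraction of the $N$ units from $T=N^a$ periods, for any $a>0$. Weights and spillover coefficients are estimated at the rate $\min(N,T)^{-1/2}$, up to a logarithmic factor. These results hold for the check-loss estimator, for the posterior distribution, and for least squares with correlated errors. We also prove that no method recovers the links when $\log T\le c\sqrt{\log N}$.

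## 1 Introduction

Spatial panel models are used to separate interaction between units from the shocks that units share. Two obstacles have been recognised since Manski (1993): endogenous effects are hard to distinguish from correlated effects, and the network is seldom observed. The usual remedy for both is variation that hits one unit and not the others. In this paper, we show that such variation is unnecessary in the dynamic spatial quantile model of Ando, Bai, Li and Song (2025), henceforth ABLS.

When the network is known, spillovers are identified from unit-specific regressors or from restrictions on idiosyncratic errors (e.g., Bramoullé et al. (2009); Kuersteiner and Prucha (2020); Aquaro et al. (2021); Bai and Li (2021); Bai and Chen (2026)). Work on unknown networks likewise relies on regressors or instruments (Manresa (2016); Higgins and Martellosio (2023); Lewbel et al. (2023); de Paula et al. (2025); Juodis et al. (2026)), or on covariance restrictions (Rose (2018)). Common shocks enter this literature as a nuisance. In system identification, Hendrickx et al. (2019) take the topology as known, Fattahi et al. (2019) use disturbances that excite every state, and Ioannidis et al. (2019) assume a Kruskal rank condition on the data. The idea that different filters of one hidden input identify each other comes from blind channel identification (Xu et al. (1995)). It also appears in the theory of singular autoregressions (Funovits and Braumann (2021); Lippi et al. (2023)). To our knowledge, no earlier result recovers a growing network from a fixed number of latent factors.

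The model of ABLS, which builds on Ando and Bai (2020), raises this question directly. Its spatial lag acts on conditional quantiles, so idiosyncratic errors do not travel through the network. In the application to gasoline prices, the regressors are calendar, lockdown and brand dummies, which have almost no joint variation over stations and time. What remains is the response to common shocks. ABLS take the network as given and impose identification through a high-level condition: their Assumption E2 or, in the latest version, Assumption G, for which they offer numerical evidence.

**Methodological challenges:** Each unit responds to the common shock through a filter that depends on the units that influence it. A unit's true equation combines its own filter with those of its neighbours and returns the shock itself. We want to find that equation among polynomially many sparse alternatives without observing the shock. The filters lie in a compact set, so every unit has many near-duplicates when $N$ is large. The restricted eigenvalue conditions of sparse regression therefore fail.

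**Theoretical challenges:** We show that a wrong equation leaves a residual that varies in arbitrarily many directions as the loadings vary. The probability that this residual is small then decays faster than any power of the tolerance, which pays for the search over all neighbour sets. The main step is an algebraic statement about infinite networks, transferred to finite ones by local limits in the sense of Benjamini and Schramm (2001).

We make three contributions. First, we prove a stable identification theorem for the network and the coefficients from primitive conditions. Second, we derive link recovery and convergence rates for frequentist and Bayesian estimators. Third, we show that dynamics, large connected components and a minimum panel length are all needed.

Section 2 presents the model and Section 3 the estimators. Section 4 states the main results, Section 5 gives the impossibility results, and Section 6 concludes. All proofs are in the supplementary material at the end.

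**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathrm{sv}_m$ is the $m$-th largest singular value, and $e_i$ is the $i$-th unit vector. $W_{U,V}$ is the submatrix with rows $U$ and columns $V$. The letters $c,C$ denote positive constants that do not depend on $N$ or $T$. Limits are taken as $N\to\infty$ with $T=T_N\to\infty$.

## 2 Dynamic spatial quantile models with an unknown network

Fix $\tau\in(0,1)$ and write $y_{it}=Q_{it}+\varepsilon_{it}$, where $Q_{it}$ is the conditional $\tau$-th quantile. Following ABLS, let $Q_{i0}=0$ and

$$Q_{it}=\rho_i\sum_jw_{ij}Q_{jt}+\delta_i\sum_jw_{ij}Q_{j,t-1}+\gamma_iQ_{i,t-1}+x_{it}'b_i+f_t'\lambda_i. \tag{1}$$

The regressors $x_{it}\in[-K,K]^p$ are nonrandom. They may be common to all units, or absent. Let $\phi_i=(\rho_i,\gamma_i,\delta_i)$, and let $w_i'$ be row $i$ of $W$. The neighbours of $i$ are $\mathcal N_i=\{j:w_{ij}>0\}$, and we say that $i$ has a link to each of them.

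The unknown parameter is $\vartheta=\{W,\phi,B,\Lambda,F\}$. Given constants $d,k,K$, $\underline w>0$ and $\kappa\in(0,1)$, the parameter space $\Theta$ is defined as follows.

- $W$ has zero diagonal, unit row sums, entries in $\{0\}\cup[\underline w,1]$, and at most $d$ nonzero entries in each row and each column.
- $\phi_i\in\Phi=\{|\rho|+|\gamma|+|\delta|\le\kappa\}$.
- $b_i\in[-K,K]^p$ and $\lambda_i,f_t\in[-K,K]^k$.

The true value $\vartheta$ lies in $\Theta$. Zero columns are allowed, so $k$ is only an upper bound on the number of factors. Candidate values carry a tilde, and $\tilde Q$ is the $N\times T$ matrix generated by $\tilde\vartheta$. We measure fit by

$$D(\tilde\vartheta)=\|\tilde Q-Q\|/\sqrt{NT}.$$

## 3 Frequentist and Bayesian estimation

Let $q_\tau(u)=u(\tau-I(u\le0))$ and $\ell(\tilde\vartheta)=\sum_{i,t}q_\tau(y_{it}-\tilde Q_{it})$. The frequentist estimator $\hat\vartheta$ minimises $\ell$ over $\Theta$. For a fixed temperature $\sigma>0$, the posterior is

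$$\pi(d\tilde\vartheta\mid Y)\propto\exp\{-\ell(\tilde\vartheta)/\sigma\}\,\pi(d\tilde\vartheta).$$

The prior $\pi$ is uniform over the link patterns allowed by $\Theta$. Given the pattern, it is uniform on the convex set of remaining parameters. Unlike in ABLS, both procedures estimate $W$.

## 4 Asymptotic results

### 4.1 Assumptions

**Assumption A: Common factors.** $F$ is nonrandom. Put $f_{t1}=0$ for $t\le0$, and let $F_H$ be the $T\times(H+1)$ matrix with rows $(f_{t1},\dots,f_{t-H,1})$. There is $\underline f>0$ such that, for each fixed $H$, $\lambda_{\min}(F_H'F_H/T)\ge\underline f$ for all large $N$.

**Assumption B: Heterogeneous coefficients.** The true $(\phi_i,b_i,\lambda_i)_{i\le N}$ are random. For each $i$, the vector $\phi_i$ has a density bounded by $K$, conditional on all the other coefficients of all units. The same holds for the scalar $\lambda_{i1}$.

**Assumption C: Weight matrix.** $W$ is nonrandom. For some $n_N\to\infty$, call a set $U$ of units *small* if $1\le|U|\le n_N$. Every small set has a link to its complement.

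Fix $\underline c>0$. A unit $i$ is *regular* if the following hold.

- (R1) It has at least two neighbours.
- (R2) Every small $U$ with $i\notin U$ has a link to a unit outside $U\cup\{i\}$.
- (R3) For every small $U$ with $i\in U$ and $|U|\ge2$, the matrix $W_{U,U^c}$ has a $2\times2$ minor of absolute value at least $\underline c$.

**Assumption D: Idiosyncratic error terms.** Given the coefficients, the $\varepsilon_{it}$ are independent and $P(\varepsilon_{it}\le0)=\tau$. On a fixed neighbourhood of zero they have densities bounded below by a fixed positive constant.

**Remark 1.** Assumption A concerns one factor only. It holds almost surely for a bounded stationary ergodic process whose spectral density is bounded away from zero. The other factors are unrestricted. Assumption B allows coefficients to be dependent across units and to vary with location, so neighbours may resemble each other.

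**Remark 2.** Suppose $w_{ij}=1/|\mathcal N_i|$ for neighbours, as in the ABLS application, and take $\underline c=d^{-2}$. Then (R3) says that two members of $U$ have different nonempty sets of outside neighbours. This is a local form of the absence of splits in Cunningham (1982). On a ring, or a square lattice on a torus, every unit is regular when $n_N$ grows slowly: consider the two extreme members of $U$ along one axis.

### 4.2 Identification and consistency

Our main result says that every parameter value that fits the quantile matrix to polynomial accuracy has essentially the true network.

**Theorem 1.** *Let Assumptions A–C hold, and fix $a,\eta>0$. There is a constant $C$ such that, for all large $N$, the following holds with probability at least $1-\eta$. For every $\tilde\vartheta\in\Theta$ with $D(\tilde\vartheta)\le N^{-a}$, all but at most $\eta N$ of the regular units satisfy*

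$$\tilde{\mathcal N}_i=\mathcal N_i\qquad\text{and}\qquad\|\tilde\phi_i-\phi_i\|+\|\tilde w_i-w_i\|\le C\,D(\tilde\vartheta).$$

*For candidates that have the true links, the restriction $D(\tilde\vartheta)\le N^{-a}$ can be dropped.*

The last sentence covers a known network. For most regular units, it gives from primitive conditions the kind of separation that ABLS assume.

Theorem 1 does not involve the errors, so it can be combined with any estimator of $Q$ in the model. Put $r_{NT}^2=(N+T)\log(NT)/(NT)$ and

$$\mathrm{Err}(\tilde\vartheta,C)=\frac1N\#\Big\{i\text{ regular}:\ \tilde{\mathcal N}_i\ne\mathcal N_i\ \text{ or }\ \|\tilde\phi_i-\phi_i\|+\|\tilde w_i-w_i\|>Cr_{NT}\Big\}.$$

**Theorem 2.** *Let Assumptions A–C hold, let $N^a\le T\le N^{1/a}$ for some $a\in(0,1)$, and let $C_N\to\infty$.*

*(i) Under Assumption D, $\mathrm{Err}(\hat\vartheta,C_N)\to0$ and $\int\mathrm{Err}(\tilde\vartheta,C_N)\,\pi(d\tilde\vartheta\mid Y)\to0$ in probability.*

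*(ii) Suppose instead that, given the coefficients, $\mathbb E\exp(\sum u_{it}\varepsilon_{it})\le\exp(K\|u\|^2)$ for every real array $u$. Then the minimiser $\check\vartheta$ of $\sum(y_{it}-\tilde Q_{it})^2$ over $\Theta$ satisfies $\mathrm{Err}(\check\vartheta,C_N)\to0$ in probability.*

**Remark 3.** Up to $\sqrt{\log(NT)}$, $r_{NT}$ is the rate that ABLS obtain with $W$ known. Their bound is an average over all units, while ours omits a vanishing fraction.

**Remark 4.** Part (ii) covers the usual linear model, in which the lags act on $y$ itself. There, $y-Q$ is the structural error passed through the spatial and dynamic filter. The condition holds if that filter has bounded spectral norm and the errors are centred Gaussian with a covariance matrix of bounded spectral norm. The errors may otherwise have any correlation over units and time.

## 5 Limits of network recovery

The next result shows that the panel cannot be arbitrarily short, and that Assumption C cannot be dropped.

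**Theorem 3.** *Let $k=1$ and $p=0$, and let the errors be i.i.d. normal with unit variance and $\tau$-th quantile zero. Fix any $\vartheta\in\Theta$ and relabel the units by a uniformly random permutation. Let $\hat W$ be any estimator with at most $d$ links per row; it may use $F$. There is $c>0$ such that the expected number of true links found by $\hat W$ is $o(N)$ in each of the following cases.*

*(i) $\log T\le c\sqrt{\log N}$.*

*(ii) Every unit can reach at most $n$ units by following links, with $n$ fixed, and $T\le N^c$. Here $c$ depends on $n$.*

Assumptions A–D are invariant to relabelling, so (i) is a lower bound within the class covered by Theorem 2.

**Remark 5.** Dynamics are essential. Suppose $\gamma_i=\delta_i=0$ and the regressors are common to all units. Then any $(\tilde\rho,\tilde W)$ reproduces $Q$ once $(B,\Lambda)$ is multiplied by $(I-\tilde\rho\tilde W)(I-\rho W)^{-1}$, provided $K$ is large enough. Here $\rho$ denotes $\mathrm{diag}(\rho_i)$.

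## 6 Conclusion

In a dynamic panel with heterogeneous coefficients, common shocks can themselves identify spillovers and the network that carries them. Three limitations remain. The required panel length is located only between $\exp(c\sqrt{\log N})$ and $N^a$. The constants come from a compactness argument and are not explicit. Finally, our results are statistical, and we do not give an efficient algorithm for the search over networks.

## Supplementary Materials

### S1 Preliminaries

Let $\mathrm{dist}$ be graph distance with directions ignored, and let $\mathcal B_R(j)$ be the ball of radius $R$ around $j$. Its size is bounded in terms of $d$ and $R$. Write $\rho,\gamma,\delta$ for the diagonal coefficient matrices, and put

$$M(z)=M^0+zM^1=I-\rho W-z(\gamma+\delta W).$$

Row $i$ of $M$, written as a column, is $M_i(z)=\alpha_i(z)e_i-\beta_i(z)w_i$, where $\alpha_i(z)=1-\gamma_iz$ and $\beta_i(z)=\rho_i+\delta_iz$. For any such expression of degree at most one, its value at $z=\infty$ means its coefficient of $z$.

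Let

$$G(z)=M(z)^{-1}=\sum_hG_hz^h=\sum_n(\rho W+z\gamma+z\delta W)^n.$$

The $n$-th term of the last series has degree at most $n$ and connects only units within distance $n$. In each row, its absolute coefficients sum to at most $\kappa^n$. Hence, for all $j$ and $n$,

$$\sum_{(h,l):\ \max\{h,\,\mathrm{dist}(j,l)\}\ge n}|G_{h,jl}|\le\frac{\kappa^n}{1-\kappa}. \tag{2}$$

In particular, $|\tilde Q_{it}|\le C$ on $\Theta$. The series also shows that $G_{h,jl}$ is continuous under convergence of the weights and coefficients on every ball. It is real analytic in any finite collection of the $\phi_i$, on the interior of $\Phi$.

A *pencil* is $\Delta(z)=\Delta^0+z\Delta^1$, where $\Delta^0,\Delta^1$ are real vectors of finite support. Put $|\Delta|_j=\max(|\Delta^0_j|,|\Delta^1_j|)$ and $\|\Delta\|_\infty=\max_j|\Delta|_j$. Let $\Delta[Q]\in\mathbb R^T$ have entries $\Delta^{0\prime}Q_t+\Delta^{1\prime}Q_{t-1}$. The *response* of $\Delta$ is $\xi(z)=\sum_h\xi_hz^h$, defined by $\xi(z)'=\Delta(z)'G(z)$. By (1),

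$$\Delta[Q]_t=\sum_{h=0}^{t-1}\sum_l\xi_{h,l}\,(x_{l,t-h}'b_l+f_{t-h}'\lambda_l). \tag{3}$$

Let $s=2d+1$. Among pencils supported on at most $s$ units, define two classes:

- $\mathcal K_i$ consists of those with $\Delta^0_i=0$ and $\Delta(z_0)\in\mathrm{span}(e_i,w_i)$ for some $z_0\in\mathbb R\cup\{\infty\}$.
- $\mathcal K_*$ consists of those with $\Delta(z_0)=0$ for some $z_0\in\mathbb R\cup\{\infty\}$.

Let $\mathcal K$ be the union of $\mathcal K_*$ and the $\mathcal K_i$ for regular $i$. For every candidate $\tilde\vartheta$,

$$E_i:=\tilde M_i-M_i\in\mathcal K_i, \tag{4}$$

as is seen by taking $z_0$ to be a zero of $\tilde\beta_i$.

By the chain rule, Assumption B implies that for finite $J$ the vector $(\phi_l)_{l\in J}$ has conditional density at most $K^{|J|}$ given the remaining coefficients. The same holds for $(\lambda_{l1})_{l\in J}$.

### S2 Infinite networks

A *limit network* consists of a countable set of units, a matrix $W$ satisfying the constraints in $\Theta$, and random $\phi_l\in\Phi$. We require that every finite nonempty set has a link to its complement, and that each $\phi_l$ has density at most $K$ given the others. Regularity means (R1)–(R3) for all finite nonempty sets. The definitions above and (2) remain valid. Lemmas 1–3 concern a fixed limit network.

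**Lemma 1.** *Almost surely, the following hold for all $z\in\mathbb C\cup\{\infty\}$ and all complex vectors $v$ of finite support.*

*(a) If $v'M(z)=0$, then $v=0$.*

*(b) If $i$ is regular and $v'M(z)\in\mathrm{span}(e_i',w_i')$, then $v\in\mathrm{span}(e_i)$.*

*Proof.* Almost surely, every $\rho_l$ is nonzero, $\alpha_l$ and $\beta_l$ have no common zero, and different $\beta_l$ have different zeros.

In (a), put $I=\emptyset$. In (b), put $I=\{i\}$ and let $\mu$ be the coefficient of $w_i'$. Define $\psi_j=\beta_j(z)v_j$ for $j\notin I$, and in (b) define $\psi_i=\beta_i(z)v_i+\mu$. The hypothesis gives

$$\alpha_l(z)v_l=(W'\psi)_l,\qquad\beta_l(z)v_l=\psi_l\qquad(l\notin I). \tag{5}$$

If $\psi=0$, then $v_l=0$ for all $l\notin I$, which is the claim. It therefore suffices to fix $I$ and a finite nonempty set $U$, and to show that almost surely (5) has no solution in which $\psi$ has support $U$.

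Suppose first that $U=I=\{i\}$. For $l\in\mathcal N_i$, (5) gives $v_l\ne0$ and then $\beta_l(z)=0$. This is impossible by (R1).

Otherwise, put $O=(U\cup I)^c$, $n=|U\setminus I|\ge1$ and $\varrho=\mathrm{rank}\,W_{U,O}$. The connectivity conditions give $\varrho\ge1$, and $\varrho\ge2$ if $U$ meets $I$. Thus

$$|U|-\varrho<n.$$

For $l\in O$, (5) gives $(W'\psi)_l=0$ unless $\beta_l(z)=0$. For $l\in U\setminus I$, it gives

$$\alpha_l(z)=\beta_l(z)\,(W'\psi)_l/\psi_l. \tag{6}$$

Scale $\psi$ so that a fixed coordinate in $U$ equals one. There are three cases.

1. *$z\ne0$, and no $\beta_l$ with $l\in O$ vanishes at $z$.* Then $\psi$ lies in a fixed affine space of dimension at most $|U|-\varrho-1$. With $\zeta=1/z$, (6) reads $\gamma_l=\zeta-(\rho_l\zeta+\delta_l)(W'\psi)_l/\psi_l$. Given $\rho$ and $\delta$, these $n$ numbers are values of fixed rational functions of at most $|U|-\varrho$ variables.
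2. *$\beta_j(z)=0$ for some $j\in O$.* This $j$ is unique. At most one linear constraint on $\psi$ is lost, but $\zeta=-\delta_j/\rho_j$ is now fixed. For each $j$, the count is as in case 1.
3. *$z=0$.* No $\beta_l$ vanishes, and (6) reads $\rho_l=\psi_l/(W'\psi)_l$. These $n$ numbers are values of fixed rational functions of at most $|U|-\varrho-1$ variables.

Any $n$ rational functions of fewer than $n$ variables satisfy a nonzero polynomial identity. Their real values therefore form a Lebesgue-null subset of $\mathbb R^n$. By Fubini's theorem and the density bound, each of these countably many cases has probability zero. ∎

**Lemma 2.** *Almost surely, the following holds. If $\chi(z)$ is a polynomial with coefficients in real $\ell^1$, and $\chi(z)'M(z)$ has finite support, then $\chi$ has finite support.*

*Proof.* Fix $m$. Call such a $\chi$ a *solution on $S$* if it has degree at most $m$ and $\chi'M$ vanishes outside $S$.

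*Step 1.* Let $L$ be a finite set whose members are at pairwise distances greater than $2m+2$. We show that almost surely the only solution on $L$ is zero.

If $\chi$ is a solution, then $v'=\chi'M$ has degree at most $m+1$ and is supported on $L$. The coefficient of $z^{m+1}$ in $v'G=\chi'$ vanishes. So it suffices to show that the vectors $e_l'G_h$, for $l\in L$ and $0\le h\le m+1$, are linearly independent.

Let $J=\bigcup_{l\in L}\mathcal B_{m+1}(l)$, and fix the coefficients outside $J$. The Gram determinant of these vectors, restricted to $J$, is real analytic on the interior of $\Phi^J$. At the point where $\phi_j=(0,0,\kappa/2)$ for all $j\in J$, we have $e_l'G_h=(\kappa/2)^he_l'W^h$. Vectors with different $l$ then have disjoint supports.

Infinitely many units can be reached from $l$, so some unit is at directed distance exactly $h$ from $l$. At that unit $e_l'W^h$ is positive, while $e_l'W^{h'}$ vanishes for $h'<h$. The determinant is thus nonzero at this point, and hence nonzero almost everywhere.

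*Step 2.* Fix a finite set $S$. For $l\notin S$, let $\mathcal E_l$ be the event that some solution on $S$ has $\chi_l\ne0$. Given all other coefficients, $\gamma_l$ has no atoms. Hence, almost surely on $\mathcal E_l$, there is a value $\gamma_l^*\ne\gamma_l$ at which $\mathcal E_l$ also occurs, with the other coefficients unchanged. Let $M^*$ and $\chi^{(l)}$ be the corresponding matrix and solution.

Since $M=M^*+z(\gamma_l^*-\gamma_l)e_le_l'$, the vector $\chi^{(l)\prime}M$ vanishes outside $S\cup\{l\}$ and is nonzero at $l$.

Suppose that a solution on $S$ has infinite support. Then infinitely many $\mathcal E_l$ occur. Choose a set $L$ of $(m+2)|S|+1$ such units at pairwise distances greater than $2m+2$. The restrictions of the $\chi^{(l)\prime}M$ to $S$ lie in a space of dimension $(m+2)|S|$, so some nontrivial real combination of them vanishes on $S$. The same combination of the $\chi^{(l)}$ is a nonzero solution on $L$, contrary to Step 1.

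There are only countably many $m$, $S$, $l$ and $L$, so the lemma follows. ∎

**Lemma 3.** *Almost surely, for every nonzero $\Delta\in\mathcal K$, the response coefficients $\xi_1,\xi_2,\dots$ are linearly independent.*

*Proof.* Suppose that $\sum_{h=1}^mc_h\xi_h=0$ with $c\ne0$. From $\xi'M=\Delta'$ we get $\xi_{h+1}'=-\xi_h'M^1G_0$ for $h\ge1$. Therefore $\sum_hc_h\xi_{h+n}=0$ for all $n\ge0$.

Put $c(z)=\sum_hc_hz^{m-h}$. Then $\chi(z)=c(z)\xi(z)$ is a polynomial, and $\chi'M=c\Delta'$. By Lemma 2, $\chi$ has finite support. Divide $c$ and the entries of $\chi$ by their greatest common divisor.

If $c$ still had a complex zero $z_1$, we would have $\chi(z_1)\ne0$ and $\chi(z_1)'M(z_1)=0$, contrary to Lemma 1(a). So $\xi$ is a polynomial of finite support. If its degree were $n\ge1$, we would have $\xi_n'M^1=0$, contrary to Lemma 1(a) at $z=\infty$. Thus $\xi=v$ is constant, and $\Delta(z)'=v'M(z)$.

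If $\Delta\in\mathcal K_*$, Lemma 1(a) gives $v=0$. If $\Delta\in\mathcal K_i$ with $i$ regular, Lemma 1(b) gives $v=v_ie_i$, and $v_i=\Delta_i^0=0$. In both cases $\Delta=0$. ∎

### S3 A uniform bound for finite networks

We return to the $N$-unit model. Let $\Xi(\Delta;j,R)$ be the matrix whose columns are $\xi_1,\dots,\xi_m$ restricted to $\mathcal B_R(j)$. Define

$$\theta_j(m,R)=\inf\big\{\|\Xi(\Delta;j,R)c\|:\ \Delta\in\mathcal K,\ \|\Delta\|_\infty=|\Delta|_j=1,\ \|c\|=1\big\}.$$

This quantity depends only on $W$ and $\phi$.

**Lemma 4.** *For every $m$,*

$$\lim_{R\to\infty}\limsup_{N\to\infty}\max_jP\{\theta_j(m,R)<1/R\}=0.$$

*Proof.* Otherwise there are $\eta>0$, $R_n\to\infty$, $N_n\to\infty$ and units $j_n$ such that $P\{\theta_{j_n}(m,R_n)<1/R_n\}\ge\eta$.

Root the $n$-th network at $j_n$. Degrees are bounded, so along a subsequence every ball around the root is eventually constant as a directed graph. Identify these balls with those of a countable graph with root $j$. Along a further subsequence, the weights converge and the finite-dimensional laws of $\phi$ converge weakly.

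The density bound is equivalent to the inequalities

$$\mathbb E[u(\phi_l)v(\phi_J)]\le K\Big(\int u\Big)\,\mathbb E v(\phi_J)$$

for finite $J\not\ni l$ and nonnegative continuous $u,v$ of compact support. These pass to the limit. So does Assumption C, because $n_N\to\infty$ and nonzero weights are at least $\underline w$. The limit is thus a limit network. By Skorokhod's representation, we may assume that every $\phi_l$ converges almost surely.

With probability at least $\eta$, the inequality $\theta_{j_n}(m,R_n)<1/R_n$ holds for infinitely many $n$. Fix such an outcome at which the coefficients converge and Lemma 3 holds in the limit. Choose $\Delta_n$ and $c_n$ that witness the inequality. Along a subsequence, $c_n\to c$ with $\|c\|=1$, and $\Delta_n\to\Delta$ coordinatewise. We may also assume that the points $z_0$ associated with $\Delta_n$ converge in the projective line. The pencil $\Delta$ is supported on at most $s$ units, and $|\Delta|_j=1$.

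Suppose that $\Delta_n\in\mathcal K_i$ infinitely often, for one fixed unit $i$ that is regular in those networks. Then $i$ is regular in the limit, since the minors in (R3) are bounded away from zero, and $\Delta\in\mathcal K_i$. Otherwise, along a subsequence, either $\Delta_n\in\mathcal K_*$, or $\Delta_n\in\mathcal K_{i_n}$ with $\mathrm{dist}(i_n,j_n)\to\infty$. In both cases $\Delta\in\mathcal K_*$.

By (2), support points of $\Delta_n$ that escape to infinity contribute nothing in the limit to any fixed coordinate of the response. The responses therefore converge coordinatewise. Since $R_n\to\infty$, we obtain $\sum_hc_h\xi_h=0$ for the nonzero pencil $\Delta\in\mathcal K$. This contradicts Lemma 3. ∎

### S4 Proof of Theorem 1

It suffices to prove the theorem with $\eta$ replaced by a fixed multiple of $\eta$. Put $n=k+1$. Choose $m$ so large that

$$m_0:=m-k-np-2ns\ge1\qquad\text{and}\qquad am_0/2>n+ns.$$

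By Lemma 4, choose $R$ such that $P\{\theta_j(m,R)<1/R\}\le\eta^2$ for all $j$ and all large $N$. Call $j$ *good* if $\theta_j(m,R)\ge1/R$. With probability at least $1-\eta$, all but $\eta N$ units are good. Finally, choose $R'>R$ with

$$2ns\,\kappa^{R'-R}/(1-\kappa)\le1/(2R).$$

**Step 1: a wrong equation is unlikely to leave a small residual.** Let $\mathcal A$ be the set of pencils $\Delta=\sum_{\nu=1}^nc_\nu\Delta_{(\nu)}$ with the following properties:

- $\max_\nu|c_\nu|=1$;
- each $\Delta_{(\nu)}$ lies in $\mathcal K$ and has $\|\Delta_{(\nu)}\|_\infty=1$;
- the $n$ supports consist of good units and are at mutual distances greater than $R'$.

The set $\mathcal A$ depends only on $W$ and $\phi$.

Take $\Delta\in\mathcal A$. Choose $\nu$ with $|c_\nu|=1$ and $j$ with $|\Delta_{(\nu)}|_j=1$. By (2), the other summands change $\Xi(\Delta;j,R)$ by at most $1/(2R)$ in norm. Hence $\mathrm{sv}_m(\Xi(\Delta;j,R))\ge1/(2R)$.

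Let $\lambda_{\mathcal B}=(\lambda_{l1})_{l\in\mathcal B_R(j)}$. By (3),

$$\Delta[Q]=\Gamma\lambda_{\mathcal B}+g,\qquad\Gamma_{tl}=\sum_h\xi_{h,l}f_{t-h,1},$$

where $\Gamma$ and $g$ do not involve $\lambda_{\mathcal B}$. For $H\ge m$, the terms with $h\le H$ form the product of $F_H$ with a matrix that contains $\Xi(\Delta;j,R)'$ as a submatrix. By Assumption A, this product has $m$-th singular value at least $\sqrt{\underline fT}/(2R)$. By (2), the remaining terms have norm at most $C\kappa^H\sqrt T$. Taking $H$ fixed and large gives $\mathrm{sv}_m(\Gamma)\ge c\sqrt T$, uniformly over $\mathcal A$.

Let $X_i$ be the $T\times p$ regressor matrix of unit $i$. For a tuple $\mathbf i=(i_1,\dots,i_n)$, let $\Pi_{\mathbf i}$ project onto the orthogonal complement of the columns of $F,X_{i_1},\dots,X_{i_n}$. Then $\Pi_{\mathbf i}\Gamma$ has at least $m-k-np$ singular values of size at least $c\sqrt T$.

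The event $\|\Pi_{\mathbf i}\Delta[Q]\|\le\epsilon\sqrt T$ thus confines that many orthonormal linear forms in $\lambda_{\mathcal B}$ to intervals of length $C\epsilon$. The vector $\lambda_{\mathcal B}$ has bounded dimension, bounded support and bounded conditional density. So, given $\phi$, this event has probability at most $C\epsilon^{m-k-np}$.

Let $S$ be a set of at most $ns$ units. Call $(\mathbf i,S)$ *$\epsilon$-degenerate* if $\|\Pi_{\mathbf i}\Delta[Q]\|\le\epsilon\sqrt T$ for some $\Delta\in\mathcal A$ supported in $S$. These pencils lie in a cube of dimension at most $2ns$, so they contain an $\epsilon$-net of size at most $C\epsilon^{-2ns}$. Also, $\Delta\mapsto\Delta[Q]/\sqrt T$ is $C$-Lipschitz on that cube. A union bound gives

$$P\{(\mathbf i,S)\text{ is }\epsilon\text{-degenerate}\}\le C\epsilon^{m_0}\qquad(0<\epsilon\le1). \tag{7}$$

This event does not depend on any candidate parameter.

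**Step 2: eliminating the fitted factors.** Take any $\tilde\vartheta\in\Theta$. Write $D=D(\tilde\vartheta)$, define $E_i$ by (4), and put $u_i=\tilde M_i[Q-\tilde Q]$. Subtracting the two versions of (1) gives

$$E_i[Q]=X_i(\tilde b_i-b_i)+\tilde F\tilde\lambda_i-F\lambda_i+u_i. \tag{8}$$

The row and column bounds on $\tilde W$ give $\sum_i\|u_i\|^2\le CNTD^2$.

The pencil $E_i$ is supported in $S_i=\{i\}\cup\mathcal N_i\cup\tilde{\mathcal N}_i$, and each unit belongs to at most $s$ of these sets. Let $\mathcal I$ be the set of regular units $i$ such that

$$S_i\text{ consists of good units},\qquad\|u_i\|\le C_0\sqrt T\,D,\qquad|\rho_i|\ge c_0.$$

Choose $C_0$ large and $c_0$ small. By Markov's inequality and Assumption B, with probability at least $1-2\eta$, the set $\mathcal I$ omits at most $(s+2)\eta N$ regular units, whatever the candidate.

The coefficients of $E_i$ are $\gamma_i-\tilde\gamma_i$ at unit $i$, and $\rho_iw_{ij}-\tilde\rho_i\tilde w_{ij}$ and $\delta_iw_{ij}-\tilde\delta_i\tilde w_{ij}$ at units $j\ne i$. Summing over $j$ bounds the errors in $\rho_i$ and $\delta_i$. Dividing by $\rho_i$ then bounds the error in $w_i$. Hence

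$$\|\tilde\phi_i-\phi_i\|+\|\tilde w_i-w_i\|\le C\|E_i\|_\infty\qquad(i\in\mathcal I). \tag{9}$$

Call $i\in\mathcal I$ an *$\epsilon$-violator* if $\|E_i\|_\infty>n\|u_i\|/(\epsilon\sqrt T)$. Call a tuple $\mathbf i$ *separated* if the sets $S_{i_\nu}$ are at mutual distances greater than $R'$. Each $S_i$ is within distance $R'$ of at most $C_1$ of the sets $S_{i'}$. So any $V$ units contain at least $(V-nC_1)_+^n$ separated ordered tuples.

*Claim: if $\mathbf i$ is a separated tuple of $\epsilon$-violators, then $(\mathbf i,\bigcup_\nu S_{i_\nu})$ is $\epsilon$-degenerate.*

Since $n>k$, there are $c_\nu$ with $\max_\nu|c_\nu|=1$ and $\sum_\nu c_\nu\tilde\lambda_{i_\nu}/\|E_{i_\nu}\|_\infty=0$. The pencil $\Delta=\sum_\nu c_\nu E_{i_\nu}/\|E_{i_\nu}\|_\infty$ lies in $\mathcal A$. When we combine the equations (8), the terms in $\tilde F$ cancel, and $\Pi_{\mathbf i}$ removes those in $F$ and $X_{i_\nu}$. Therefore

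$$\|\Pi_{\mathbf i}\Delta[Q]\|\le\sum_\nu\|u_{i_\nu}\|/\|E_{i_\nu}\|_\infty<\epsilon\sqrt T,$$

which proves the claim.

**Step 3: the links.** Take $\epsilon=N^{-a/2}$. There are at most $CN^{n+ns}$ pairs $(\mathbf i,S)$. By (7) and the choice of $m$, with probability tending to one, none is $\epsilon$-degenerate. By the claim, every candidate then has at most $nC_1$ violators.

If $D\le N^{-a}$, every other $i\in\mathcal I$ satisfies $\|E_i\|_\infty\le CN^{-a/2}$. By (9), $\|\tilde w_i-w_i\|<\underline w$ for large $N$, and so $\tilde{\mathcal N}_i=\mathcal N_i$.

**Step 4: the rate.** Consider the units in $\mathcal I$ with $\tilde{\mathcal N}_i=\mathcal N_i$. For a tuple of such units, the set in the claim is $S(\mathbf i)=\bigcup_\nu(\{i_\nu\}\cup\mathcal N_{i_\nu})$, which does not depend on the candidate.

By (7), the expected number of tuples for which $(\mathbf i,S(\mathbf i))$ is $\epsilon$-degenerate is at most $C\epsilon N^n$. Choose a constant $\epsilon$ so small that this number is at most $(\eta N)^n$ with probability at least $1-\eta$. By the claim, at most $\eta N+nC_1$ of the units under consideration are $\epsilon$-violators. The others satisfy $\|E_i\|_\infty\le nC_0D/\epsilon$, and (9) gives the stated bound.

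This step does not use $D\le N^{-a}$, which proves the last sentence of the theorem. ∎

### S5 Proof of Theorem 2

Since $r_{NT}$ is polynomially small in $N$, Theorem 1 reduces the problem to showing that $D\le Cr_{NT}$ with probability, or posterior probability, tending to one. We condition on the true coefficients and use a standard covering argument. Put $\mathcal L=(N+T)\log(NT)$.

There are at most $(N+1)^{dN}$ link patterns. For a fixed pattern, subtracting two versions of (1) and using $\kappa<1$ shows that $\tilde Q$ is $C$-Lipschitz in the remaining $O(N+T)$ parameters, in the supremum norms. The matrices $\tilde Q$ therefore have a $1/(NT)$-net in supremum norm with at most $e^{C\mathcal L}$ elements.

*(i)* Fix $\tilde\vartheta$, and put $u=\tilde Q-Q$. By Assumption D and the boundedness of $u$,

$$\mathbb E[q_\tau(\varepsilon_{it}-u_{it})-q_\tau(\varepsilon_{it})]=\int_0^{u_{it}}\{P(\varepsilon_{it}\le v)-\tau\}\,dv\ge2cu_{it}^2.$$

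The variable inside the expectation lies in an interval of length $|u_{it}|$. Hoeffding's inequality gives

$$P\{\ell(\tilde\vartheta)-\ell(\vartheta)\le c\|u\|^2-x\}\le e^{-8cx}\qquad(x>0).$$

Take a union bound over the net. Passing from a net point to a nearby matrix changes $\ell$ and $\|u\|^2$ by at most $C$. Thus, with probability tending to one,

$$\ell(\tilde\vartheta)-\ell(\vartheta)\ge cNT\,D(\tilde\vartheta)^2-C\mathcal L\qquad\text{for all }\tilde\vartheta\in\Theta. \tag{10}$$

Hence $D(\hat\vartheta)\le Cr_{NT}$.

For the posterior, shrink the convex parameter set of the true pattern towards $\vartheta$ by the factor $c/(NT)$. The resulting set has prior mass at least $e^{-C\mathcal L}$, and $\ell(\tilde\vartheta)\le\ell(\vartheta)+1$ on it. Together with (10), this gives

$$\pi\{D>C'r_{NT}\mid Y\}\le\exp\{(C-cC'^2/\sigma)\mathcal L\},$$

which tends to zero for large $C'$.

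*(ii)* The difference in squared loss is $\|u\|^2-2\sum u_{it}\varepsilon_{it}$. By the Chernoff bound, it is below $\|u\|^2/2-x$ with probability at most $e^{-x/(8K)}$. Passing from the net to $\Theta$ costs $O_p(1)$, because $\sum|\varepsilon_{it}|=O_p(NT)$. So (10) holds for the squared loss, and $D(\check\vartheta)\le Cr_{NT}$ with probability tending to one. ∎

### S6 Proof of Theorem 3

Let $Q_{j\cdot}\in\mathbb R^T$ be row $j$ of $Q$ before relabelling. We first partition the units into at most $\sqrt N$ cells such that $\|Q_{j\cdot}-Q_{j'\cdot}\|\le1$ within each cell.

In case (i), $Q_{jt}=\sum_{h<t}(G_h\Lambda)_jf_{t-h}$. By (2), lags beyond $H=C\log T$ contribute at most $1/4$ to the norm of a row. Rounding the first $H+1$ coefficients to a grid of mesh $c'/(H\sqrt T)$ gives at most $\exp(C\log^2T)$ cells.

In case (ii), $Q_{j\cdot}/\sqrt T$ is a Lipschitz function of boundedly many parameters, for each of boundedly many local link patterns. This gives at most $CT^C$ cells. In both cases the count is at most $\sqrt N$ for small $c$ and large $N$.

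Let $\omega$ be the random permutation, so that observed row $\omega(j)$ equals $Q_{j\cdot}$ plus noise. Put $A_{ij}=\{\hat w_{\omega(i)\omega(j)}>0\}$. Fix a true link from $i$ to $j$, and let $j'\ne i$ be in the cell of $j$.

Let $P'$ be the law of $(\omega,Y)$ when $Q_{j\cdot}$ and $Q_{j'\cdot}$ are interchanged. Composing $\omega$ with the transposition of $j$ and $j'$ shows that $P'(A_{ij})=P(A_{ij'})$. For normal errors,

$$\mathbb E'(dP/dP')^2=\exp(2\|Q_{j\cdot}-Q_{j'\cdot}\|^2)\le e^2.$$

By the Cauchy–Schwarz inequality, $P(A_{ij})^2\le e^2P(A_{ij'})$. Also, $\sum_{j'}P(A_{ij'})\le d$. If the cell of $j$ has $n_j$ members, summing over $j'$ gives

$$(n_j-1)P(A_{ij})^2\le e^2d.$$

At most $N^{3/4}$ units lie in cells with fewer than $N^{1/4}$ members, and they receive at most $dN^{3/4}$ links. Every other link is found with probability $O(N^{-1/8})$. The expected number of true links found is therefore $O(N^{7/8})$. ∎

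## References

Ando, T. and Bai, J. (2020). Quantile co-movement in financial markets: a panel quantile model with unobserved heterogeneity. *Journal of the American Statistical Association* 115.

Ando, T., Bai, J., Li, K. and Song, Y. (2025). Bayesian inference for dynamic spatial quantile models with interactive effects. arXiv:2503.00772.

Aquaro, M., Bailey, N. and Pesaran, M. H. (2021). Estimation and inference for spatial models with heterogeneous coefficients: an application to US house prices. *Journal of Applied Econometrics* 36.

Bai, J. and Chen, J. C. (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

Bai, J. and Li, K. (2021). Dynamic spatial panel data models with common shocks. *Journal of Econometrics* 224.

Benjamini, I. and Schramm, O. (2001). Recurrence of distributional limits of finite planar graphs. *Electronic Journal of Probability* 6.

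Bramoullé, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150.

Cunningham, W. H. (1982). Decomposition of directed graphs. *SIAM Journal on Algebraic and Discrete Methods* 3.

de Paula, Á., Rasul, I. and Souza, P. C. L. (2025). Identifying network ties from panel data: theory and an application to tax competition. *Review of Economic Studies*; arXiv:1910.07452.

Fattahi, S., Matni, N. and Sojoudi, S. (2019). Learning sparse dynamical systems from a single sample trajectory. arXiv:1904.09396.

Funovits, B. and Braumann, A. (2021). Identifiability of structural singular vector autoregressive models. arXiv:1910.04096.

Hendrickx, J. M., Gevers, M. and Bazanella, A. S. (2019). Identifiability of dynamical networks with partial node measurements. arXiv:1803.05885.

Higgins, A. and Martellosio, F. (2023). Shrinkage estimation of network spillovers with factor structured errors. *Journal of Econometrics* 233.

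Ioannidis, V. N., Shen, Y. and Giannakis, G. B. (2019). Semi-blind inference of topologies and dynamical processes over graphs. arXiv:1805.06095.

Juodis, A., Kapetanios, G. and Sarafidis, V. (2026). Estimation and inference for latent dual networks using high-dimensional IV screening. arXiv:2607.13862.

Kuersteiner, G. M. and Prucha, I. R. (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. *Econometrica* 88.

Lewbel, A., Qu, X. and Tang, X. (2023). Social networks with unobserved links. *Journal of Political Economy* 131.

Lippi, M., Deistler, M. and Anderson, B. (2023). High-dimensional dynamic factor models: a selective survey and lines of future research. arXiv:2202.07745.

Manresa, E. (2016). Estimating the structure of social interactions using panel data. Working paper.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60.

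Rose, C. (2018). Identification of spillover effects using panel data. Working paper.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43.
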